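# When Can Uniform Discrete Diffusion Beat Token-by-Token Generation?

Claude

*Autonomous unpublished manuscript*

## Abstract

A uniform discrete diffusion model (UDM) predicts all $L$ tokens of a sequence in one network evaluation, so it might sample with far fewer than $L$ evaluations. Published bounds place the worst-case number between $\widetilde\Omega(\sqrt L)$ and $\widetilde O(L)$. We show that the answer depends on the vocabulary size $K$, with a threshold at $K\approx L$. Every sampler needs $\widetilde\Omega(\min\{L,\sqrt{KL}\})$ evaluations, even when the denoiser has arbitrarily small inverse-polynomial error at every noise level. Conversely, a polynomial-time sampler generates any distribution with $\widetilde O(\min\{L,K^{1/4}L^{3/4}\})$ evaluations. The worst-case complexity is therefore $\widetilde\Theta(L)$ when $K\ge L$, a common regime in language modeling. A polynomial speedup is possible exactly when $K$ is polynomially smaller than $L$.

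## 1 Introduction

An autoregressive model spends one network evaluation on each token. A diffusion model updates many tokens at once, and much of its appeal rests on the hope that this saves evaluations. But one evaluation returns only single-token marginals, and the sampler must still produce the right dependence between tokens.

For masked diffusion, this obstacle is fatal in the worst case: some distributions need $\Omega(L)$ evaluations (Chen, Cong, and Li, 2026).

Uniform diffusion looks more promising. On a family of random empirical measures, Chen and Wang (2026) show that about $\sqrt L$ evaluations are necessary and sufficient for uniform diffusion, while masked diffusion can need about $L$. The published upper bounds that we know to cover every target remain linear in $L$. This leaves the following question:

> *Can a UDM sample every distribution with polynomially fewer evaluations than tokens?*

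**First, we show that large vocabularies rule this out.** Every sampler needs $\widetilde\Omega(\min\{L,\sqrt{KL}\})$ evaluations (Theorem 1). For $K\ge L$, this raises the known $\widetilde\Omega(\sqrt L)$ bound to the optimal $\widetilde\Omega(L)$.

**Second, we show that every polynomially smaller vocabulary allows it.** For $K<L$, we give a sampler that uses $\widetilde O(K^{1/4}L^{3/4})$ evaluations in expectation (Theorem 2). It makes no assumption on the target, and its expected cost is polylogarithmic in the inverse total variation error.

Together, these results answer the question for every polynomial vocabulary size. They do not determine the exact exponent below the threshold. There, up to logarithms, the best speedup lies between $(L/K)^{1/4}$ and $(L/K)^{1/2}$.

## 2 Background

This section defines the model. Appendix A discusses related work and credits the techniques we use.

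**Notation.** Let $K,L\ge2$, and identify the vocabulary with $\mathbb Z_K$. For a sequence $z$, we write $z^{-i}$ for $z$ without position $i$, and $z^{i\to a}$ for $z$ with position $i$ set to $a$. We write $y^\pm=\max\{\pm y,0\}$. Logarithms are natural, and constants in $O$ and $\Omega$ are absolute. Tildes hide powers of logarithms of $K$, $L$ and the inverse accuracies.

**Uniform diffusion.** Let $X\sim p$. At time $t\in(0,1]$, each position is independently *refreshed* with probability $t$, meaning that it receives a uniform token. The result $Z$ has law $p_t$, and the single-token channel is $q_t(a'\mid a)=(1-t)\mathbf 1\{a'=a\}+t/K$. As used by Hong et al. (2026), the likelihood depends only on the *match count* $M(x,z)=\#\{j:x_j=z_j\}$:

$$
q_t(z\mid x)=(t/K)^L(1+\rho_t)^{M(x,z)},\qquad \rho_t=K(1-t)/t. \tag{1}
$$

**Denoisers.** The network estimates the leave-one-out posterior $\nu_i$ (Gourevitch et al., 2026). We write

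$$
\nu_i(z,t)=\operatorname{Law}(X_i\mid Z^{-i}=z^{-i}),\qquad \mu_i=(1-t)\nu_i+t/K .
$$

Thus $\mu_i$ is the law of $Z_i$ given $Z^{-i}$. We omit the arguments $(z,t)$ when they are clear. These vectors also give the full posterior and the discrete score:

$$
\Pr(X_i=a\mid Z=z)=\frac{\nu_i(a)\,q_t(z_i\mid a)}{\mu_i(z_i)},\qquad
\frac{p_t(z^{i\to a})}{p_t(z)}=\frac{\mu_i(a)}{\mu_i(z_i)}. \tag{2}
$$

**Definition 1 (Evaluation complexity).** A *denoiser* is a measurable map from $(z,t)$ to probability vectors $\hat\nu_1,\dots,\hat\nu_L$. It is *$\varepsilon$-accurate* for $p$ if

$$
\sum_{i=1}^L\mathbb E_{Z\sim p_t}\,\mathrm{KL}\big(\nu_i(Z,t)\,\|\,\hat\nu_i(Z,t)\big)\le\varepsilon^2\qquad\text{for every }t\in(0,1].
$$

A *sampler* is a randomized algorithm that accesses $p$ only by evaluating a denoiser at adaptively chosen pairs $(z,t)$. It is *valid* if, for every $p$ and every $\varepsilon$-accurate denoiser, its output is within total variation distance $\delta$ of $p$. Let $Q(K,L,\varepsilon,\delta)$ be the infimum, over valid samplers, of the worst-case expected number of evaluations.

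The accuracy condition bounds the excess cross-entropy on the training distribution. Since $\mu_i\ge t/K$, it also bounds the score error, up to a factor polynomial in $L$ and $K/t$.

## 3 Large Vocabularies Force Almost Sequential Sampling

Suppose that the target is uniform on $N$ random sequences. A corrupted sample reveals almost nothing about this set until the likelihood ratio of its source reaches $N$. Soon afterwards, it identifies the source. A sampler must find the window between these two regimes. By Eq. (1), the width of the window is governed by how uncertain the match count is, given the corrupted sequence.

### 3.1 The Match Count Can Be Read from the Corrupted Sequence

Define a *reference distribution* $p^0$ by $X_j=\sigma+\xi_j \pmod K$, where $\sigma$ is a uniform token and $\xi_1,\dots,\xi_L$ are independent fair bits. Every marginal of $p^0$ is uniform, so no token is unused. In context, however, only two tokens are plausible. Set

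$$
m(z,t)=\max_{a\in\mathbb Z_K}\#\{j:z_j\in\{a,a+1\}\}-tL/K .
$$

**Proposition 1 (Predictable match count).** *Let $\lambda\ge\log(2K+2)$, $X\sim p^0$ and $Z\sim q_t(\cdot\mid X)$. With probability at least $1-e^{-\lambda}$,*

$$
|M(X,Z)-m(Z,t)|\le u:=6\sqrt{L\lambda/K}+6\lambda .
$$

At moderate noise, the match count fluctuates by about $\sqrt L$. Proposition 1 says that only about $\sqrt{L/K}$ of this fluctuation is hidden from an observer of $Z$.

### 3.2 A Narrow Window Is Hard to Find

We draw the $N$ sequences from $p^0$ and choose $\log N$ at random from a range of length $\Theta(L)$. Each evaluation can then test only a $\widetilde O(u/L)$ fraction of this range.

**Theorem 1 (Lower bound).** *For all $K,L\ge2$ and $\varepsilon\in(0,1)$,*

$$
Q(K,L,\varepsilon,1/2)=\Omega\!\left(\frac{\min\{L,\sqrt{KL}\}}{\log^2(KL/\varepsilon)}\right).
$$

The sampler may use any schedule, corrector or inputs, and unlimited computation. The proof does use two features of Definition 1: the sampler is not tuned to the target, and accuracy is required only on the training distribution.

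> **Lower-bound takeaway.** With a large vocabulary, noise tokens can be easy to recognize. They then behave like masks, and the informative window becomes as narrow as in masked diffusion.

## 4 Smaller Vocabularies Allow Sublinear Sampling

Our sampler follows the marginals $p_t$ without following the usual reverse process. It has two ingredients. Stale predictions move most of the probability mass cheaply, and a routing procedure corrects their error exactly.

### 4.1 What a Sampler Has to Move

Use the clock $s=\log(1/t)$, which starts at pure noise. Differentiating the channel gives

$$
\partial_sp_t(z)=p_t(z)G(z),\qquad G=\sum_{i=1}^L g_i,\qquad g_i(z)=\frac{t\,(\nu_i(z_i)-1/K)}{\mu_i(z_i)}. \tag{3}
$$

It therefore suffices to pick up mass at rate $p_tG^-$ and deliver it at rate $p_tG^+$.

For a probability vector $c$ on tokens, define

$$
w_c(a)=\frac{t/K}{(1-t)c(a)+t/K}\in(0,1],\qquad
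(yA_c)(a)=\langle y,w_c\rangle\,c(a)-y(a)w_c(a).
$$

The generator $A_c$ replaces token $a$, at rate $w_c(a)$, by a draw from $c$. Substitution gives

$$
\big((1-t)c+t/K\big)A_c=t\,(c-1/K). \tag{4}
$$

Running $A_{\nu_i}$ at every position thus solves Eq. (3). However, it needs a new evaluation after every token change.

### 4.2 Stale Predictions Move Most of the Mass

Assign each position independently and uniformly to one of the blocks $S_1,\dots,S_B$, and draw a uniform filler sequence. Call this randomness $\omega$. Let $Y^b(z)$ be $z$ with block $S_b$ overwritten by the filler. The *stale prediction* at $i\in S_b$ is

$$
c_i=\nu_i\big(Y^b(z),t'\big),\qquad t'=t+(1-t)/B .
$$

One evaluation gives all stale predictions of a block. They do not change when tokens inside that block change.

Split $g_i=r_i+h_i$ into the part supplied by $A_{c_i}$ and a residual:

$$
r_i=\frac{(\mu_iA_{c_i})(z_i)}{\mu_i(z_i)},\qquad
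e_i=t(\nu_i-1/K)-\mu_iA_{c_i},\qquad
h_i=\frac{e_i(z_i)}{\mu_i(z_i)} .
$$

The vector $e_i$ sums to zero and does not depend on $z_i$. With $\kappa=K/t$ and a parameter $\lambda\ge1$, set

$$
G_b=\sum_{i\in S_b}g_i,\qquad R_b=\sum_{i\in S_b}r_i,\qquad
W_b=\sum_{i\in S_b}w_{c_i}(z_i),\qquad
\Lambda_b=4\sqrt{\kappa\lambda\,(W_b+\kappa\lambda)} .
$$

**Proposition 2 (Cost of stale predictions).** *Let $Z\sim p_t$ be independent of $\omega$, and take expectations over both. For every target:*

1. *$\mathbb ER_b=0$ and $\mathbb E(R_b-\Lambda_b)^+\le2L\kappa e^{-\lambda}$.*
2. *$\sum_b\mathbb E\Lambda_b\le4\sqrt{KLB\lambda}+4B\kappa\lambda$.*
3. *For $t_1\in(0,1)$, $\ \int_0^{\log(1/t_1)}\sum_i\mathbb E|h_i|\,ds\le6L\sqrt{\log(1/t_1)\log(K)/B}$.*

Computing $R_b$ requires a fresh evaluation, but computing its bound $\Lambda_b$ does not. The sampler can therefore run the stale dynamics and check them only at rate $\Lambda_b$. Checks cost about $\sqrt{KLB}$ in total, and correcting the residual costs about $L/\sqrt B$. These costs balance at $B\approx\sqrt{L/K}$.

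### 4.3 Routing Corrects the Remaining Error

Fix $t$ and $\omega$. The *routing walk* has three kinds of states: hubs $z$, junctions $(z,b)$ and runs $(z,b)$. At each state it chooses a move with probability proportional to the weights below. Here $i\in S_b$, $a\in\mathbb Z_K$, and $0/0=0$.

| State | Move | Weight |
|---|---|---|
| hub $z$ | stop and return $z$ | $G^+$ |
| hub $z$ | go to junction $(z,b)$ | $G_b^-$ |
| junction $(z,b)$ | go to hub $z$ | $G_b^+$ |
| junction $(z,b)$ | go to run $(z,b)$ | $R_b^-$ |
| junction $(z,b)$ | *correction:* go to junction $(z^{i\to a},b)$ | $h_i^-\,e_i^+(a)/\lVert e_i^+\rVert_1$ |
| run $(z,b)$ | *free move:* go to run $(z^{i\to a},b)$ | $w_{c_i}(z_i)\,c_i(a)$ |
| run $(z,b)$ | *exit:* go to junction $(z,b)$ | $R_b^+$ |
| run $(z,b)$ | *idle:* stay | $(\Lambda_b-R_b^+)^+$ |

**Proposition 3 (Exact routing).** *Start the walk at the hubs with initial measure $p_tG^-$. It stops almost surely, and its output measure is $p_tG^+$. The expected number of uses of a move from a state with sequence $z$ is at most $p_t(z)$ times the weight of that move.*

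The *implemented walk* computes all weights from $\hat\nu$ and clips the exit weight to $\min\{R_b^+,\Lambda_b\}$. It aborts if all weights at its current state vanish. A hub visit costs one evaluation, and a junction visit costs two.

In a run, the free moves have total weight $W_b$, while exit and idle have total weight $\Lambda_b$. Both totals are known from the stale predictions. The walk first chooses between these two groups, and it evaluates the denoiser only if it chooses the second.

**The sampler.** For a large constant $C_1$, set

$$
\lambda=C_1\log(KL/\delta),\qquad B=\big\lceil\sqrt{L/K}\,\big\rceil,\qquad
t_1=\min\{1,(K/L)^{1/4}\},\qquad t_2=\frac{\delta}{4L}.
$$

Draw $\omega$ and a uniform sequence $z$. All rates below are per unit of $s$, and hats mark quantities computed from $\hat\nu$.

1. **From $t=1$ to $t_1$.** Run a Poisson clock of rate $\Theta_1=\sqrt{2KL\lambda}$. At each ring, evaluate the denoiser. With probability $\min\{1,\hat G^-/\Theta_1\}$, replace $z$ by the output of the implemented walk started at hub $z$.
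2. **From $t_1$ to $t_2$.** Run a Poisson clock of rate $\Theta_2=2tL+2\lambda$. At each ring, evaluate the denoiser and set $\hat V=\sum_iw_{\hat\nu_i}(z_i)$. Move to $z^{i\to a}$ with probability $w_{\hat\nu_i}(z_i)\hat\nu_i(a)/\max\{\Theta_2,\hat V\}$, and otherwise stay.
3. **Output $z$.**

The sampler also aborts if it would exceed the evaluation budget fixed in Appendix B.5. On any abort it outputs an arbitrary sequence.

**Theorem 2 (Upper bound).** *There is an absolute constant $C$ such that, for $\delta\in(0,1/2]$ and $\varepsilon\le(\delta/(KL))^C$,*

$$
Q(K,L,\varepsilon,\delta)=O\!\left(\min\{L,K^{1/4}L^{3/4}\}\,\log^2(KL/\delta)\right).
$$

*The sampler above attains this bound with polynomially many arithmetic operations in expectation.*

Theorems 1 and 2 immediately give the threshold.

**Corollary 1 (Vocabulary threshold).** *Fix $\delta\in(0,1/2]$ and $\gamma\ge0$. Let $K=L^{\gamma+o(1)}$ and $\varepsilon=L^{-A}$, for any sufficiently large constant $A$. If $\gamma\ge1$, then $Q=L^{1+o(1)}$. If $\gamma<1$, then*

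$$
L^{(1+\gamma)/2-o(1)}\le Q\le L^{(3+\gamma)/4+o(1)} .
$$

> **Upper-bound takeaway.** Every token has conditional probability at least $t/K$. This limits how quickly stale dynamics can distort the distribution, so occasional checks suffice when $K\ll L$.

## 5 Conclusion

In the worst case, uniform diffusion gives a polynomial speedup over token-by-token generation exactly when the vocabulary is polynomially smaller than the sequence length. For $K\ge L$, such a guarantee needs more than accuracy on the training distribution. It must use, for example, structure in the data, tuning to the target, or accuracy on atypical inputs. The gap between $\sqrt{KL}$ and $K^{1/4}L^{3/4}$ is not closed here.

## A Related Work

**Lower bounds.** Xun and Price (2026) prove a $\widetilde\Omega(\sqrt d)$ bound for Gaussian diffusion in dimension $d$, by making a planted distribution hard to distinguish from a null one. See arXiv:2612.31494 for later work on that problem. Chen and Wang (2026) use random empirical measures and their critical windows to compare Gaussian, uniform and masked diffusion. Theorem 1 follows the strategy of these works. Its new ingredient is a reference distribution for which the uniform channel's window shrinks with $K$. The truncated second-moment estimate in its proof is a soft-covering argument (Han and Verdú, 1993).

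**Upper bounds.** Chen and Ying (2024) simulate the reverse process by uniformization, with nearly linearly many evaluations. Our second phase is a version of their method. Dmitriev et al. (2026) give guarantees that adapt to the target, whereas Theorem 2 gives the same sublinear bound for all targets. Anari et al. (2024) and Kou and Wang (2026) study adaptive rounds with many queries per round, which is a different resource from total evaluations.

**Sampling techniques.** Our sampler uses Poisson thinning (Lewis and Shedler, 1979). Converting a conserved flow into a random walk is classical and also underlies generative flow networks (Bengio et al., 2021). Switching between simple dynamics to restore balance is the principle of event-chain Monte Carlo (Bernard et al., 2009). Corrections drawn from the positive part of a residual appear in speculative decoding (Leviathan et al., 2023). The entropy telescoping in Proposition 2 is that of the pinning lemma (Montanari, 2008). Hong et al. (2026) express time derivatives through posterior match counts, as we do in Eq. (8).

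## B Omitted Proofs

We use two standard concentration bounds.

- **Bernstein.** A sum of independent centered variables, each bounded by $\beta$ in absolute value and with total variance at most $v$, exceeds $\sqrt{2vx}+\beta x$ with probability at most $e^{-x}$.
- **Lower Chernoff bound.** A sum of independent $[0,1]$ variables with mean $m$ falls below $m-\sqrt{2mx}$ with probability at most $e^{-x}$.

We also use the following consequence of the triangle inequality. For nonzero nonnegative vectors $f,f'$,

$$
\|f\|_1\left\|\frac f{\|f\|_1}-\frac{f'}{\|f'\|_1}\right\|_1\le2\|f-f'\|_1. \tag{5}
$$

### B.1 Proof of Proposition 1

Let $k$ be the number of positions that are not refreshed. Let $n_a$ count the refreshed positions that receive token $a$, and let $n_*$ count those that receive their original token. Each of these $K+1$ counts has law $\operatorname{Bin}(L,t/K)$. By Bernstein's inequality with $x=2\lambda$, all are within $u/3$ of $tL/K$, except with probability $2(K+1)e^{-2\lambda}\le e^{-\lambda}$.

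For every $a$,

$$
\#\{j:Z_j\in\{a,a+1\}\}\le k+n_a+n_{a+1},
$$

with equality at $a=\sigma$. Hence $m(Z,t)$ is within $2u/3$ of $k+tL/K$. Also, $M=k+n_*$ is within $u/3$ of the same number. ∎

### B.2 Proof of Theorem 1

Let $\lambda=C_0\log(KL/\varepsilon)$ for a large constant $C_0$.

If $\lambda>L/10$, it suffices to show that $Q=\Omega(1)$. Some sequence is output without any evaluation with probability at most $K^{-L}\le1/4$. To succeed on the point mass at that sequence, the sampler must evaluate with probability at least $1/4$. We now assume that $\lambda\le L/10$.

**The random target.** Choose a uniform integer $r\in[L/4,L/2]$ and set $N=2^r$. Let $p$ be the empirical distribution of independent sequences $X^1,\dots,X^N\sim p^0$. A superscript $0$ marks quantities defined from $p^0$.

Every sequence has at most two representations $(\sigma,\xi)$, so $p^0\le2^{-L}$ pointwise. The channel is doubly stochastic, so $p_t^0\le2^{-L}$ as well. Define

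$$
\ell_t(x,z)=\frac{q_t(z\mid x)}{p_t^0(z)},\qquad \eta_t=\log(1+\rho_t),\qquad
J(z,t)=\log\frac{(t/K)^L}{p_t^0(z)}+\eta_t\,m(z,t).
$$

Call $(x,z)$ *regular* if $|M(x,z)-m(z,t)|\le u$. By Eq. (1), a regular pair satisfies

$$
|\log\ell_t(x,z)-J(z,t)|\le\eta_tu. \tag{6}
$$

Set $t_0=e^{-\lambda}/L$ and $\Gamma=2\lambda(u+3)+\lambda$. For $t\ge t_0$, we have $\eta_t\le\log(K/t)\le2\lambda$.

**The censored denoiser.** Call $(z,t)$ *revealing* if either of the following holds:

- (a) $t\ge t_0$ and $|J(z,t)-\log N|\le\Gamma$;
- (b) $\ell_t(X^n,z)\ge Ne^\lambda$ for some $n$.

The censored denoiser is exact on revealing inputs. On all other inputs it returns

$$
\bar\nu_i=(1-e^{-\lambda})\nu_i^0+e^{-\lambda}/K,
$$

which does not depend on the target. Let $\mathcal E(t)$ be its error at time $t$, in the sense of Definition 1. We claim that, for every fixed $t$ and $r$,

$$
\mathbb E\,\mathcal E(t)\le\varepsilon^2/L. \tag{7}
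$$

By symmetry, take $Z$ to be a corruption of $X^1$. Then $(X^1,Z)$ has the reference law, and $X^2,\dots,X^N$ are independent of this pair.

*Case 1: $t<t_0$.* Except with probability $e^{-\lambda}$, we have $Z=X^1$. Then

$$
\ell_t(X^1,Z)\ge(1-t)^L2^L\ge2^{L-1}\ge Ne^\lambda,
$$

so the answer is exact.

*Case 2: $t\ge t_0$ and $J(Z,t)\ge\log N-\Gamma$.* If (a) fails and $(X^1,Z)$ is regular, then Eq. (6) gives (b). By Proposition 1, the probability of being in this case and receiving an inexact answer is at most $e^{-\lambda}$.

*Case 3: $t\ge t_0$ and $J(Z,t)<\log N-\Gamma$.* Fix $i$. Let $D_i$ be the set of contexts $z^{-i}$ that have some completion with $J<\log N-\Gamma$. Define the leave-one-out likelihood ratio

$$
\ell^{-i}(x)=\frac{q_t(z^{-i}\mid x^{-i})}{p_t^0(z^{-i})}\le e^{\eta_t}\ell_t(x,z).
$$

Changing $z_i$ changes $m$ by at most $1$ and $\log p_t^0$ by at most $\eta_t$. It therefore changes $J$ by at most $2\eta_t$. If $z^{-i}\in D_i$ and $(x,z)$ is regular, Eq. (6) gives

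$$
\log\ell^{-i}(x)\le\log N-\Gamma+\eta_t(u+3)\le\log N-\lambda .
$$

Let

$$
\tau(z^{-i})=\mathbb E_{X\sim p^0}\big[\ell^{-i}(X)\,\mathbf 1\{\ell^{-i}(X)>Ne^{-\lambda}\}\big].
$$

By Bayes' rule, $\tau$ is the reference probability that $\ell^{-i}(X)>Ne^{-\lambda}$, given $Z^{-i}=z^{-i}$. Proposition 1 thus yields $\mathbb E[\tau(Z^{-i});Z^{-i}\in D_i]\le e^{-\lambda}$.

Condition on $Z^{-i}$. Let $v_n\in\mathbb R^K$ have the entry $\ell^{-i}(X^n)$ at token $X_i^n$ and zeros elsewhere. Then $\nu_i\propto\sum_nv_n$, and $v_2,\dots,v_N$ are independent with mean $\nu_i^0$.

Truncate $v_n$ to zero whenever $\ell^{-i}(X^n)>Ne^{-\lambda}$. For $n\ge2$, this removes expected mass $\tau$, and coordinate $a$ of the truncated vector has variance at most $Ne^{-\lambda}\nu_i^0(a)$. By Cauchy–Schwarz,

$$
\mathbb E\Big\|\frac1N\sum_{n\ge2}v_n-\nu_i^0\Big\|_1\le\sqrt{Ke^{-\lambda}}+2\tau+\frac1N .
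$$

We have $1/N\le e^{-\lambda}$. Moreover, $\|v_1\|_1/N\le e^{-\lambda}$ whenever $Z^{-i}\in D_i$ and $(X^1,Z)$ is regular. Normalizing with Eq. (5), and bounding the error by $2$ on irregular pairs, gives

$$
\mathbb E\big[\|\nu_i-\bar\nu_i\|_1;\ Z^{-i}\in D_i\big]=O\big(\sqrt Ke^{-\lambda/2}\big).
$$

To convert this into a KL bound, use $x\log(x/y)\le(x-y)(1+\log(1/y))$ for $0<y\le x\le1$. Since $\bar\nu_i\ge e^{-\lambda}/K$, we obtain $\mathrm{KL}(\nu_i\|\bar\nu_i)\le3\lambda\|\nu_i-\bar\nu_i\|_1$. Summing over the three cases and over $i$,

$$
\mathbb E\,\mathcal E(t)=O\big(L\lambda\sqrt Ke^{-\lambda/2}\big).
$$

This proves Eq. (7) for large $C_0$.

**The final denoiser.** Call $t$ *bad* for a target if $\mathcal E(t)>\varepsilon^2$. Use the exact denoiser at bad times and the censored denoiser otherwise. The result is $\varepsilon$-accurate for every realization of the target.

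Fix an input $(z,t)$ independently of the target. Three events can make its answer differ from $\bar\nu$:

- Condition (a) has probability $O(\Gamma/L)$ over $r$.
- Condition (b) has probability at most $e^{-\lambda}$, by Markov's inequality and a union bound, since $\mathbb E_{X\sim p^0}\ell_t(X,z)=1$.
- The time is bad with probability at most $1/L$, by Eq. (7).

The answer thus differs from $\bar\nu$ with probability at most some $\pi=O(\Gamma/L)$.

**The sampler misses the support.** Suppose that a valid sampler makes at most $Q'$ evaluations in expectation on every instance. Run it against $\bar\nu$, with the same internal randomness, for at most $8Q'$ evaluations. This reference run is independent of the target.

The real run can output a point of $\operatorname{supp}(p)$ only in three ways. It may exceed $8Q'$ evaluations, some reference input may receive an answer other than $\bar\nu$, or the reference output may lie in $\operatorname{supp}(p)$. A valid sampler hits the support with probability at least $1/2$, so

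$$
\tfrac12\le\tfrac18+8Q'\pi+2^{-L/2}.
$$

Since $L\ge10$, this gives $Q'\ge1/(32\pi)=\Omega(L/\Gamma)$. Finally, $\Gamma=O(\lambda^{3/2}\sqrt{L/K}+\lambda^2)$, which proves the theorem. ∎

### B.3 Proof of Proposition 2

**Part 1.** For $i\in S_b$, let $m_i=\langle q_t(\cdot\mid X_i),w_{c_i}\rangle\in(0,1]$, and define

$$
\zeta_i=\frac{m_i\,c_i(Z_i)}{q_t(Z_i\mid X_i)}-w_{c_i}(Z_i),\qquad \zeta=\sum_{i\in S_b}\zeta_i .
$$

Eq. (2) and the identity $\mu_i=\sum_a\nu_i(a)q_t(\cdot\mid a)$ give $R_b=\mathbb E[\zeta\mid Z,\omega]$.

Now condition instead on $\omega$, on $X$, and on the tokens of $Z$ outside $S_b$. The stale predictions are then fixed, and the $\zeta_i$ are independent. Both terms of $\zeta_i$ have mean $m_i$, so $\zeta_i$ is centered. In particular, $\mathbb ER_b=0$. Since $q_t\ge1/\kappa$,

$$
|\zeta_i|\le\kappa,\qquad \mathbb E\zeta_i^2\le\kappa m_i^2+m_i\le2\kappa m_i .
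$$

Let $\bar m=\sum_{i\in S_b}m_i$, which is the conditional mean of $W_b$. Except with probability $2e^{-\lambda}$, the two concentration bounds give

$$
\zeta\le2\sqrt{\kappa\bar m\lambda}+\kappa\lambda,\qquad
W_b\ge\bar m-\sqrt{2\bar m\lambda}\ge\bar m/2-\lambda .
$$

Together these imply $\zeta\le\Lambda_b$. We always have $\zeta\le L\kappa$. Since $\Lambda_b$ is a function of $(Z,\omega)$, Jensen's inequality gives

$$
\mathbb E(R_b-\Lambda_b)^+\le\mathbb E(\zeta-\Lambda_b)^+\le2L\kappa e^{-\lambda}.
$$

**Part 2.** Condition only on $i\in S_b$, and write $Y=Y^b(Z)$. Then $Y^{-i}$ is obtained from $Z^{-i}$ by refreshing each position independently with probability $1/B$. It is thus a time-$t'$ corruption of $X^{-i}$, and

$$
c_i=\operatorname{Law}(X_i\mid Y^{-i})=\mathbb E[\nu_i\mid Y^{-i}].
$$

Given $Y^{-i}$, the token $Z_i$ has law $(1-t)c_i+t/K$. Hence $\mathbb Ew_{c_i}(Z_i)=t$, and $\sum_b\mathbb EW_b=tL$. By concavity,

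$$
\sum_b\mathbb E\Lambda_b\le4\sqrt{\kappa\lambda B\,(tL+B\kappa\lambda)}\le4\sqrt{KLB\lambda}+4B\kappa\lambda .
$$

**Part 3.** Let $H_i(t)$ be the conditional entropy of $X_i$ given $Z^{-i}$ at time $t$. It is nondecreasing in $t$ and lies in $[0,\log K]$. The Markov chain $X_i\to Z^{-i}\to Y^{-i}$ gives

$$
d_i(t):=\mathbb E\,\mathrm{KL}(\nu_i\|c_i)=H_i(t')-H_i(t).
$$

Extend $H_i$ as a constant beyond $1$. Since $t'\le t+1/B$, telescoping gives $\int_0^1d_i(t)\,dt\le(\log K)/B$.

By Eq. (4), $e_i=t(\nu_i-c_i)-(1-t)(\nu_i-c_i)A_{c_i}$. Therefore

$$
\|e_i\|_1\le t\|\nu_i-c_i\|_1+2(1-t)\big\langle|\nu_i-c_i|,w_{c_i}\big\rangle .
$$

By Pinsker's inequality, the first term has expectation at most $t\sqrt{2d_i}$. For the second, factor $\nu_i-c_i=(\sqrt{\nu_i}-\sqrt{c_i})(\sqrt{\nu_i}+\sqrt{c_i})$. Cauchy–Schwarz, together with $\|\sqrt{\nu_i}-\sqrt{c_i}\|_2^2\le\mathrm{KL}(\nu_i\|c_i)$ and $w_{c_i}^2\le w_{c_i}$, gives

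$$
\mathbb E\big\langle|\nu_i-c_i|,w_{c_i}\big\rangle
\le\sqrt{2d_i\,\mathbb E\langle\nu_i+c_i,w_{c_i}\rangle}
=2\sqrt{d_i\,\mathbb E\langle c_i,w_{c_i}\rangle}.
$$

The definition of $w_c$ gives $(1-t)\langle c_i,w_{c_i}\rangle\le t$. Since $Z_i$ has law $\mu_i$ given $(Z^{-i},\omega)$, it follows that

$$
\mathbb E|h_i|=\mathbb E\|e_i\|_1\le6\sqrt{t\,d_i(t)} .
$$

Using $|ds|=dt/t$ and Cauchy–Schwarz once more,

$$
\int_0^{\log(1/t_1)}\mathbb E|h_i|\,ds\le6\int_{t_1}^1\sqrt{d_i(t)/t}\;dt\le6\sqrt{\log(1/t_1)\log(K)/B}.
$$

Summing over $i$ completes the proof. ∎

### B.4 Proof of Proposition 3

Give each move a flow equal to its weight times $p_t(z)$, where $z$ is the sequence it leaves. We check that inflow equals outflow at every state. The initial measure counts as inflow, and stopping counts as outflow.

**Hubs.** The net inflow is $p_t(-G+\sum_bG_b)=0$.

**Junctions.** Since $p_t(z)=p_t(z^{-i})\mu_i(z_i)$, the correction from token $a'$ to token $a$ at position $i$ carries flow

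$$
p_t(z^{-i})\,e_i^-(a')\,e_i^+(a)/\|e_i^+\|_1 .
$$

We have $\|e_i^-\|_1=\|e_i^+\|_1$, so corrections at position $i$ contribute net inflow $p_t(z^{-i})e_i(z_i)=p_th_i$. The total net inflow is $p_t(-G_b+R_b+\sum_{i\in S_b}h_i)=0$.

**Runs.** The stale predictions are unchanged by free moves. These moves therefore contribute net inflow

$$
\sum_{i\in S_b}p_t(z^{-i})(\mu_iA_{c_i})(z_i)=p_tR_b .
$$

Entry and exit contribute $-p_tR_b$, and idling contributes nothing.

Let $n(v)$ be the total outflow at state $v$. Let $n_0$ be the initial measure, and let $P$ be the substochastic transition matrix of the walk. The balance equations say that $n=n_0+nP$. Iterating gives $\sum_{j\ge0}n_0P^j\le n$. Thus the expected number of visits to $v$ is at most $n(v)$, which proves the bound on moves.

The state space is finite, so the walk stops almost surely. Its output measure is at most $p_tG^+$ pointwise. That measure has total mass $\mathbb EG^-$, which equals $\mathbb EG^+$ by Eq. (3). It is therefore exactly $p_tG^+$. ∎

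### B.5 Proof of Theorem 2

**An ideal process has the correct marginals.** Consider the process that uses exact denoisers and no clipping.

In phase 1, it jumps at rate $G^-$ to the output of the routing walk. By Proposition 3, the net flow generated by $p_t$ is $p_tG^+-p_tG^-=\partial_sp_t$.

In phase 2, it runs $A_{\nu_i}$ at every position. By Eqs. (3) and (4), $p_t$ again solves the forward equation.

The state space is finite and the rates are bounded, so the forward equation has a unique solution. Conditionally on any $\omega$, the ideal process thus has law $p_t$ at time $t$. In particular, its state at each time is independent of $\omega$.

**The clocks are fast enough.** Let $\theta=1-t+t/K\ge1/K$. Since $g_i=\nu_i(z_i)/\mu_i(z_i)-1$, Eq. (2) gives

$$
G(Z)=\mathbb E\big[M(X,Z)/\theta-L\ \big|\ Z\big]. \tag{8}
$$

Here $M\sim\operatorname{Bin}(L,\theta)$ for every target. The lower Chernoff bound and Jensen's inequality give $\mathbb E(G^--\Theta_1)^+\le Le^{-\lambda}$.

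In phase 2, the total rate $V=\sum_iw_{\nu_i}(Z_i)$ is the conditional expectation, given $Z$, of the number $F\sim\operatorname{Bin}(L,t)$ of refreshed positions. Since $\mathbb E2^F\le e^{tL}$, we have $\Pr(F>\Theta_2)\le e^{-\lambda}$. Hence $\mathbb E(V-\Theta_2)^+\le Le^{-\lambda}$.

**The ideal cost.** Charge the ideal process one evaluation for each clock ring, hub visit, exit and idle move, and two for each junction visit. Put

$$
n_\star=t_1L=\min\{L,K^{1/4}L^{3/4}\}.
$$

The whole process lasts $\log(1/t_2)\le\lambda$ units of $s$. Phase 2 costs at most $2n_\star+2\lambda^2$ in expectation.

Phase 1 is empty unless $K<L$. In that case its clock costs $O(n_\star\lambda^{3/2})$. By Proposition 3, its walks cost, per unit of $s$, at most

$$
\mathbb E\Big[G^++\sum_b\Big(G_b^-+2G_b^++2R_b^-+2\sum_{i\in S_b}h_i^-+\max\{\Lambda_b,R_b^+\}\Big)\Big].
$$

We have $G^+\le\sum_bG_b^+$, $\ |G_b|\le|R_b|+\sum_{i\in S_b}|h_i|$, and $\mathbb E|R_b|=2\mathbb ER_b^+$. Parts 1 and 2 of Proposition 2 therefore bound this expression by

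$$
O\Big(\sqrt{KLB\lambda}+B\kappa\lambda+\sum_i\mathbb E|h_i|\Big).
$$

For $t\ge t_1$, each of $\sqrt{KLB}$, $B\kappa$ and $L/\sqrt B$ is $O(n_\star)$. Integrating and applying part 3 bounds the total expected cost by $Q_0=C_2n_\star\lambda^2$, for an absolute constant $C_2$. We set the sampler's evaluation budget to $4Q_0/\delta$.

**The implemented process stays close.** Couple the ideal and implemented processes with the same $\omega$, ignoring the budget for now. Let them jump together at the smaller of their two rates, and couple each move of their walks maximally.

Let $f$ and $\hat f$ be the two weight vectors at a state with sequence $z$. By Proposition 3, the ideal walks visit this state at most $p_t(z)\|f\|_1$ times per unit of $s$, in expectation. By Eq. (5), first disagreements at this state occur at rate at most

$$
p_t(z)\,\|f-\hat f\|_1. \tag{9}
$$

This bound also holds when $\hat f=0$.

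We next compare the weights. Define

$$
\operatorname{err}(z)=\sum_i\big(\|\nu_i-\hat\nu_i\|_1+\|c_i-\hat c_i\|_1\big).
$$

All token probabilities in denominators are at least $1/\kappa$. This gives the following Lipschitz bounds in $\ell_1$.

- The vectors $w_{c_i}$ and $e_i$ are $O(\kappa)$-Lipschitz in $(\nu_i,c_i)$.
- The scalars $g_i$ and $r_i$ are $O(\kappa^2)$-Lipschitz.
- The rate $\Lambda_b$ is $2$-Lipschitz in $W_b$.
- On zero-sum vectors, the map $e\mapsto e^-(z_i)\,e^+/\|e^+\|_1$ is $3$-Lipschitz, by Eq. (5) and $e^-(z_i)\le\|e^+\|_1$. Since $\|e_i\|_1\le4$, the correction weights are $O(\kappa^2)$-Lipschitz.

Hence the total difference in weights, over all states with sequence $z$, is at most

$$
O(\kappa^2)\operatorname{err}(z)+\sum_b(R_b-\Lambda_b)^+,
$$

where the last sum accounts for clipping. Likewise, the jump rates differ in total by at most $O(\kappa^2)\operatorname{err}(z)$, plus $(G^--\Theta_1)^+$ in phase 1 or $(V-\Theta_2)^+$ in phase 2.

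After averaging over $\omega$, each $Y^b(Z)$ has law $p_{t'}$. Definition 1, Pinsker's inequality and Cauchy–Schwarz then give

$$
\mathbb E\operatorname{err}(Z)\le(B+1)\sqrt{2L}\,\varepsilon .
$$

Sum Eq. (9) over states, add the difference in jump rates, and integrate over $s$. With $\kappa_2=K/t_2=4KL/\delta$, the probability of any disagreement is

$$
O\big(\lambda B\,[\kappa_2^2\sqrt L\,\varepsilon+L\kappa_2e^{-\lambda}]\big).
$$

This is at most $\delta/4$ if we choose first $C_1$ and then $C$ sufficiently large.

**Error and cost.** The ideal process exceeds the budget with probability at most $\delta/4$, by Markov's inequality. Also, $\operatorname{TV}(p_{t_2},p)\le Lt_2=\delta/4$. The sampler's total variation error is therefore at most $3\delta/4$.

When the processes agree, the implemented cost is at most the ideal cost. Otherwise it is at most the budget. The expected number of evaluations is thus at most

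$$
Q_0+(\delta/4)(4Q_0/\delta)=2Q_0 .
$$

Finally, each move takes polynomially many arithmetic operations. Since $W_b\le L$ and $\Lambda_b\ge1$, the expected number of free moves between two evaluations is at most $L$. The expected running time is therefore polynomial. ∎
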